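# Worst-Case Guarantees for Approximate Dynamic Programming with Separable Value Functions and Pure Exploitation

Claude

*Autonomous unpublished manuscript*

We consider multistage problems with concave contributions, any number of divisible assets, and exogenous information whose distribution has finite support but is unknown. We propose an algorithm that uses separable, piecewise linear concave approximations, pure exploitation, and one vector of dual prices per period. If the dual prices are bounded, its expected average profit over $N$ iterations matches, up to $O(\sqrt{\log N/N})$, every lower bound that a separable function can certify through Bellman's inequality. The true value function need not be close to separable, and the best such bound is NP-hard to compute.

When the approximations are indexed by a Markov state of the exogenous process, two ratios follow. In the limit, the algorithm earns at least $1-1/e$ of the optimal profit in the lagged acquisition of assets that share their supply. It earns at least $1/(2\ln(2e\Delta))$ of the optimal profit when initial stocks are sold in bundles of at most $\Delta$ assets. The second ratio is nearly the best possible: on some instances with $d$ assets, no separable approximation, with ties broken lexicographically, earns more than a fraction $O(\log\log d/\log d)$.

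*Key words:* approximate dynamic programming; separable approximation; pure exploitation; performance guarantees

---

## 1. Introduction.

A firm holds a vector $R_t$ of $d$ assets. In period $t=0,\dots,T$, it observes exogenous information $W_t$, moves from $R_{t-1}$ to $R_t$, and receives a contribution that is concave in this pair. It seeks to maximize the expectation of

$$F=\sum_{t=0}^{T}C_t(R_{t-1},R_t,W_t).\tag{1}$$

A shipper that books space in advance for several trade lanes, from carriers with limited capacity, faces a problem of this kind. So does a carrier that sells itineraries made up of several legs. Backward dynamic programming is impractical, since the state has $d$ dimensions and the distribution is often unknown.

A common remedy is to step forward along sample paths, solving at iteration $n$

$$R_t^n\in\arg\max_{R}\Big\{C_t(R_{t-1}^n,R,W_t^n)+\sum_{i=1}^d\overline V_{ti}^{\,n-1}(P_t^n,R_i)\Big\}.\tag{2}$$

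Here $P_t$ is a summary of the exogenous information, such as a price. The dual prices of (2) are used to update the concave functions $\overline V_{t-1,i}$. Only the states chosen by (2) are visited, which is known as pure exploitation.

Methods of this type perform well in experiments on large resource allocation problems (Godfrey and Powell [6], Topaloglu and Powell [20]). Their theory is much narrower. Powell et al. [18] prove convergence for two-stage problems with a separable objective. Nascimento and Powell [14] prove it for the multistage lagged acquisition of one asset, and later for a scalar storage level [15]. In [14] they point out that multistage theory for separable approximations is missing.

In those results the approximation can represent the true value function. The goal of this paper is to determine what pure exploitation earns when it cannot. Our answer uses a standard way of proving performance bounds: any potential function certifies a lower bound on the optimal profit through its Bellman residuals. We show that one algorithm of the form (2) matches all the bounds certified by separable potentials, without ever finding such a potential. To analyze the algorithm on a class of problems, it is therefore enough to prove that a good potential exists.

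The proof combines convex conjugates of value functions, which also underlie dual versions of stochastic dual dynamic programming (Leclère et al. [11]), with exponential weighting (Cesa-Bianchi and Lugosi [4]). We express the conjugates as mixtures of threshold functions, a device used in the study of calibrated forecasts (Kleinberg et al. [9], Okoroafor et al. [16]).

Several other approaches are related. Liang et al. [13] bound the regret of pure exploitation with exogenous information, using lookup tables or linear architectures with structural assumptions on the Bellman update. Cutting-plane methods converge to an optimal policy, but their general complexity bounds are exponential in $d$ (Lan [10]). Cetin et al. [5] solve sparse online packing problems under arbitrary correlations to within $\epsilon T$. They use a conditional simulator and time exponential in a polynomial of $1/\epsilon$. For indivisible requests and known distributions, Braverman et al. [3] obtain $1-1/e$ of the optimal online value in matching with independent arrivals, and Jiang [7] obtains $1/(1+\Delta)$ in network revenue management with Markovian arrivals. Our ratios concern divisible assets, except in Corollary 6.2, and come from a single learning rule that is given no distribution.

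The contributions are (a) a finite-time guarantee for separable approximations under pure exploitation, valid for every concave problem with bounded dual prices; (b) the ratios $1-1/e$ and $1/(2\ln(2e\Delta))$ for two Markovian problem classes, with any horizon and any number of assets; and (c) a proof that the worst-case loss from separability in the second class is logarithmic in $d$, up to a factor $\log\log d$.

Section 2 gives the model and §3 the algorithm. Section 4 states the assumptions. Section 5 outlines the analysis and §6 carries it out. Section 7 proves the limit on separable approximations, and §8 concludes.

## 2. Problem formulation and model.

The variables $W_0,\dots,W_T$ generate a filtration $\mathcal F_t$ and are unaffected by decisions. They have finite support, whose size enters none of our bounds. The observed summary $P_t$ is $\mathcal F_t$-measurable and takes at most $S$ values.

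Asset levels lie in $\mathcal R=\prod_i[0,B_i]$, and $B=\sum_iB_i$. The initial level $R_{-1}$ is given. Each $C_t(\cdot,\cdot,W_t)$ is concave and upper semicontinuous on $\mathcal R\times\mathcal R$. It equals $-\infty$ on infeasible moves, and some move is feasible from every level. Let $V^*$ be the maximum of $\mathbb EF$ over adapted decisions. For a bounded function $f$ on $\mathcal R$, define

$$(H_tf)(R)=\sup_{R'\in\mathcal R}\{C_t(R,R',W_t)+f(R')\}.$$

This function is bounded, because $H_t0$ is finite, concave and upper semicontinuous on a box.

A *separable certificate* is a family of bounded functions $f_t(P,R)=\sum_if_{ti}(P,R_i)$, with $f_T=0$. They need not be concave. We write $H_tf_t$ for $H_t$ applied to $f_t(P_t,\cdot)$. The residuals and the value of the certificate are

$$b_t=\inf_{R\in\mathcal R}\big\{\mathbb E[(H_{t+1}f_{t+1})(R)\mid\mathcal F_t]-f_t(P_t,R)\big\},\qquad \Gamma(f)=\mathbb E\Big[(H_0f_0)(R_{-1})+\sum_{t=0}^{T-1}b_t\Big].\tag{3}$$

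Telescoping along decisions that nearly attain $H_tf_t$ gives $\Gamma(f)\le V^*$. Our benchmark is

$$V^{\rm sep}=\sup_f\Gamma(f).$$

Its basic properties are proved in the appendix. Part (iii) parallels the hardness of optimizing Bellman residuals in general dynamic programs (Petrik and Zilberstein [17]).

**PROPOSITION 2.1.**
(i) *If the optimal postdecision value functions have the form $\sum_iV^*_{ti}(P_t,R_i)$, then $V^{\rm sep}=V^*$.*
(ii) *If $P_t=(W_0,\dots,W_t)$, then $V^{\rm sep}=V^*$.*
(iii) *Computing $V^{\rm sep}$ is NP-hard, even for linear programs with two periods and two scenarios.*

We apply the theory to two classes. In both, the decision is a vector $x_t$ in a polytope $X_t\subset\mathbb R_+^J$ determined by $W_t$. The polytope is nonempty and down-closed: if $x\in X_t$ and $0\le x'\le x$, then $x'\in X_t$.

*Lagged acquisition with shared supply.* We start from $R_{-1}=0$. For $t<T$, channel $j$ delivers $x_{tj}$ units of asset $i(j)$ at unit price $p_{tj}\ge0$, a function of $W_t$. Excess units can be discarded, so

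$$C_t(R,R',W_t)=\max\Big\{-p_t\cdot x:\ x\in X_t,\ R_i'\le R_i+\sum_{j:\,i(j)=i}x_j\ \text{ for all }i\Big\}.$$

The final contribution is $\sum_i\hat r_i\min(\widehat D_i,R_{T-1,i})$. The rewards $\hat r_i\in[0,L]$ and demands $\widehat D_i\in\{0,\dots,B_i\}$ are functions of $W_T$, and each $B_i$ is an integer. The polytopes can describe shared lots, budgets or transport capacities. With one asset and $X_t=[0,M_t]$, this is the problem of [14] with divisible purchases.

*Allocation with bundles.* We start from $R_{-1}=(B_i)_i$. In each period we earn $r_t\cdot x_t$ and move to $R_t=R_{t-1}-A_tx_t\ge0$. Thus $C_t$ is the largest reward among decisions that produce the given move. The data $r_t\ge0$ and $A_t\ge0$ are functions of $W_t$. Each column of $A_t$ has at most $\Delta\ge1$ nonzero entries, and $r_{tj}\le LA_{tij}$ whenever $A_{tij}>0$.

## 3. Algorithmic strategy.

The algorithms in [14, 18] fix the break points and learn the slopes. We fix the slopes and learn the lengths of the segments.

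Let $N$ be the number of iterations. For $t<T$, let $I_t$ be a known closed interval of positive length at most $L$ that contains the dual prices, as specified in §4. Let $\theta_{t0}<\dots<\theta_{tN}$ be the equally spaced grid that includes its endpoints.

For each $(t,P,i)$, we store a positive probability vector $q_{ti}(P)=(q_0,\dots,q_N)$. The function $\overline V_{ti}(P,\cdot)$ starts at zero and has one segment of slope $\theta_{tk}$ and length $B_iq_k$ for each $k$, in order of decreasing slope. We put $\overline V_T=0$.

Given a level $R_{ti}$, let $z_k\in[0,1]$ be the fraction of segment $k$ that lies to its left, and write $z_{ti}=(z_0,\dots,z_N)$. Let $\bar v_{ti}$ be the slope of a closed segment containing $R_{ti}$. Then

$$R_{ti}=B_i\,q\cdot z_{ti},\qquad z_k(\theta_{tk}-\bar v_{ti})=(\theta_{tk}-\bar v_{ti})^+\quad\text{for all }k.\tag{4}$$

> **Step 0.** Make every $q_{ti}(P)$ uniform. Set $\eta=L^{-1}\sqrt{8S\ln(N+1)/N}$ and $n=1$.
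>
> **Step 1.** Draw an independent sample path $W_0^n,\dots,W_T^n$.
>
> **Step 2.** For $t=0,\dots,T$:
>
> (a) Solve (2). If $t<T$, record $z_{ti}^n$ and $\bar v_{ti}^n$ for each $i$.
>
> (b) If $t\ge1$, obtain a supergradient $\hat v_t^n\in I_{t-1}^d$ of the optimal value of (2) with respect to $R_{t-1}^n$.
>
> **Step 3.** For each $t<T$ and $i$, multiply entry $k$ of $q_{ti}(P_t^n)$ by $\exp\{\eta(\hat v_{t+1,i}^n-\bar v_{ti}^n)z_{tik}^n\}$, and renormalize.
>
> **Step 4.** If $n<N$, increase $n$ and return to Step 1.

FIGURE 1. The segment-stretching algorithm.

When the observed dual price exceeds the predicted slope, the part of the curve to the left of the visited level is stretched. When it falls short, that part shrinks. Concavity is preserved without a projection. Choices in Step 2 may be made by any deterministic rule that uses only what has been observed. In both classes of §2, problem (2) is a linear program with $d(N+1)$ additional variables.

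## 4. Theoretical conditions and assumptions.

The general theorem needs only the first of the following conditions. Put $I_T=\{0\}$.

**CONDITION 1 (C1).** For $1\le t\le T$, if $f$ is separable, piecewise linear and concave with slopes in $I_t$, then $H_tf$ has a supergradient in $I_{t-1}^d$ at every point of $\mathcal R$.

**CONDITION 2 (C2).** The summary $P_t$ is a function of $W_t$, and the law of $W_{t+1}$ given $\mathcal F_t$ depends only on $P_t$.

In a linear program, Step 2(b) is carried out by restricting the relevant dual variables to $I_{t-1}$. Condition (C1) says that this restriction does not change the optimal value.

**LEMMA 4.1.** *Both classes of §2 satisfy (C1) with $I_t=[0,L]$ for $t<T$.*

The proof is in the appendix.

Let $P_{-1}$ be a constant and let $\mathcal G_t=\sigma(P_{t-1},W_t)$. Under (C2), $W_t$ and $\mathcal F_{t-1}$ are independent given $P_{t-1}$. Therefore

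$$\text{an }\mathcal F_{t-1}\text{-measurable variable has the same law given }\mathcal G_t\text{ as given }P_{t-1}.\tag{5}$$

## 5. Sketch of performance analysis.

Fix a certificate $f$. The algorithm may never visit the states that $f$ favors. However, its dual prices define a plane that supports $C_t$ everywhere, including at those states. Substituting this plane into (3) bounds the shortfall $\Gamma(f)-\mathbb EF$ by a sum of prediction errors. Each error compares the predicted slope with the conditional mean of the next dual price, under a convex loss determined by $f$.

Since $f$ is separable, so is this loss. In one dimension it is a mixture of threshold functions, and Step 3 is exponential weighting over the thresholds. It controls all mixtures at once, so the algorithm does not need to know $f$. The errors of different periods add and are not amplified.

To construct certificates, we average an optimal decision over everything in the history except $\mathcal G_t$. Such averaging underlies the linear programming bounds of Jiang [7] and Li et al. [12]. The averaged decisions are feasible in each period, but their cumulative use of an asset may exceed its capacity. This cumulative use has an exponential tail, which produces both $1-1/e$ and the logarithm.

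## 6. Performance analysis.

We prove the general guarantee in §6.1 and construct certificates in §§6.2 and 6.3. The proofs of the technical lemmas are deferred to the appendix.

### 6.1. Pure exploitation matches every separable certificate.

Let $F^n$ be the profit (1) earned at iteration $n$.

**THEOREM 6.1.** *Assume (C1). The algorithm of Figure 1 satisfies*

$$\frac1N\sum_{n=1}^N\mathbb EF^n\ \ge\ V^{\rm sep}-\epsilon_N,\qquad \epsilon_N=TLB\left(\sqrt{\frac{S\ln(N+1)}{2N}}+\frac2N\right).\tag{6}$$

*If it is restarted with $N=1,2,4,\dots$, then the lower limit of its average profit is almost surely at least $V^{\rm sep}$.*

An error of $\epsilon LB$ thus takes $O(T^2S/\epsilon^2)$ iterations, up to a logarithmic factor, whatever the number of assets. In cases (i) and (ii) of Proposition 2.1, the average profit approaches the optimal value. Case (i) includes every single-asset problem that satisfies (C2).

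PROOF. Fix a certificate $f$. We first study one iteration, conditional on the earlier ones, and omit the index $n$. Define

$$\varphi_{ti}(P,\lambda)=\sup_{0\le r\le B_i}\{f_{ti}(P,r)-\lambda r\}$$

and, for $\lambda\in\mathbb R^d$,

$$\Psi_t(\lambda)=\sup_{\rho\in\mathcal R}\{f_t(P_t,\rho)+\lambda\cdot(R_t-\rho)\}=\sum_i\big[\varphi_{ti}(P_t,\lambda_i)+\lambda_iR_{ti}\big].$$

Write $\widehat C_t=C_t(R_{t-1},R_t,W_t)$ and $m_t=\mathbb E[\hat v_{t+1}\mid\mathcal F_t]\in I_t^d$. Put $\bar v_T=0$, so that $\Psi_T(\bar v_T)=0$.

*Part 1: a supporting plane.* Let $\delta_t=LB/N$ for $t<T$, and let $\delta_T=0$. We claim that for $t\ge1$ and all $\rho,\rho'\in\mathcal R$,

$$C_t(\rho,\rho',W_t)\le\widehat C_t+\hat v_t\cdot(\rho-R_{t-1})+\bar v_t\cdot(R_t-\rho')+\delta_t.\tag{7}$$

Extend each $\overline V_{ti}$ to the real line by continuing its end segments, and set $C_t=-\infty$ outside $\mathcal R\times\mathcal R$. By Step 2, the pair $(R_{t-1},R_t)$ maximizes

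$$C_t(\rho,\rho',W_t)-\hat v_t\cdot\rho+\overline V_t(P_t,\rho').$$

The last term is finite and concave everywhere, so the sum rule applies (Rockafellar [19, Theorem 23.8]). It gives a supergradient $\lambda$ of $\overline V_t(P_t,\cdot)$ at $R_t$ such that the same pair maximizes $C_t(\rho,\rho',W_t)-\hat v_t\cdot\rho+\lambda\cdot\rho'$.

All segments have positive length, so adjacent slopes differ by at most $L/N$. Hence $|\lambda_i-\bar v_{ti}|\le L/N$ for $t<T$, while $\lambda=0$ for $t=T$. This proves (7). For $t=0$, the same argument with $\rho$ fixed at $R_{-1}$ proves (7) without the term in $\hat v_0$.

*Part 2: telescoping.* Add $f_t(P_t,\rho')$ to (7) and take the supremum over $\rho'$. For $t\ge1$ this gives

$$(H_tf_t)(\rho)\le\widehat C_t+\Psi_t(\bar v_t)+\hat v_t\cdot(\rho-R_{t-1})+\delta_t.$$

By (3), the conditional expectation of the left side given $\mathcal F_{t-1}$ is at least $f_{t-1}(P_{t-1},\rho)+b_{t-1}$. Move the linear term to the left and take the supremum over $\rho$:

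$$\Psi_{t-1}(m_{t-1})+b_{t-1}\le\mathbb E[\widehat C_t+\Psi_t(\bar v_t)\mid\mathcal F_{t-1}]+\delta_t.$$

For $t=0$ we have $(H_0f_0)(R_{-1})\le\widehat C_0+\Psi_0(\bar v_0)+\delta_0$. Taking expectations and adding,

$$\Gamma(f)-\mathbb EF\le\sum_{t=0}^{T-1}\mathbb E\big[\Psi_t(\bar v_t)-\Psi_t(m_t)\big]+\frac{TLB}{N}.\tag{8}$$

*Part 3: the prediction errors.* The next lemma expresses the conjugates in terms of the grid.

**LEMMA 6.1.** *For every $(t,P,i)$, there are a constant $a$ and a probability vector $q^*=q_{ti}^*(P)$, depending only on $f$ and the grid, such that*

$$0\le a+B_i\sum_kq_k^*(\theta_{tk}-\lambda)^+-\varphi_{ti}(P,\lambda)\le LB_i/N\qquad(\lambda\in I_t).$$

Since $(\theta_{tk}-m_{ti})^+\ge z_k(\theta_{tk}-m_{ti})$, Equation (4) gives

$$(\theta_{tk}-\bar v_{ti})^+-(\theta_{tk}-m_{ti})^+\le z_k(m_{ti}-\bar v_{ti}).$$

Combining this with Lemma 6.1 and the first identity in (4), we obtain

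$$\Psi_t(\bar v_t)-\Psi_t(m_t)\le\sum_iB_i(m_{ti}-\bar v_{ti})\big(q_{ti}^*(P_t)-q_{ti}(P_t)\big)\cdot z_{ti}+\frac{LB}{N}.$$

The quantities $P_t$, $\bar v_{ti}$ and $z_{ti}$ are $\mathcal F_t$-measurable. We may therefore replace $m_{ti}$ by $\hat v_{t+1,i}$ under the expectation. Restoring the iteration index, define

$$G^n=\sum_{t<T}\sum_iB_i(\hat v_{t+1,i}^n-\bar v_{ti}^n)\big(q_{ti}^*(P_t^n)-q_{ti}^{n-1}(P_t^n)\big)\cdot z_{ti}^n.$$

Then (8) implies

$$\mathbb E[F^n+G^n\mid\text{earlier iterations}]\ge\Gamma(f)-2TLB/N.\tag{9}$$

**LEMMA 6.2.** *On every realization and for every $N'\le N$, we have $\sum_{n\le N'}G^n\le TLB\sqrt{SN\ln(N+1)/2}$.*

Sum (9) over $n$, apply Lemma 6.2, and take the supremum over $f$. This proves (6).

For the last claim, note that $F^n+G^n$ is uniformly bounded. Indeed, $|G^n|\le TLB$, the approximations are uniformly bounded, and $\widehat C_t=(H_t\overline V_t)(R_{t-1})-\overline V_t(P_t,R_t)$. Over the first $n$ iterations with restarts, the error terms in (9) and Lemma 6.2 total $o(n)$. The strong law for bounded martingale differences shows that the lower limit of the average profit is almost surely at least $\Gamma(f)$. Apply this to a sequence of certificates whose values tend to $V^{\rm sep}$. □

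Inequality (8) also applies to the condition that classical slope-averaging methods aim for, namely that each slope equal the mean of the dual prices observed there.

**COROLLARY 6.1.** *Let a policy solve (2) with fixed approximations that are separable, concave and continuously differentiable on $\mathcal R$, with $\overline V_T=0$. Let $\hat v_t$ be adapted supergradients of the optimal values of (2). If*

$$\overline V'_{ti}(P_t,R_{ti})=\mathbb E[\hat v_{t+1,i}\mid P_t,R_{ti}]\quad\text{for all }t<T\text{ and }i,$$

*then the expected profit of the policy is at least $V^{\rm sep}$.*

PROOF. Take $\bar v_t$ to be the gradient at $R_t$. Parts 1 and 2 hold with $\delta_t=0$. We have $\bar v_{ti}=\mathbb E[m_{ti}\mid P_t,R_{ti}]$, and $\varphi_{ti}(P_t,\lambda)+\lambda R_{ti}$ is convex in $\lambda$. By Jensen's inequality, every term of the sum in (8) is nonpositive. □

### 6.2. Lagged acquisition with shared supply.

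Both applications rest on the following lemma. Put $c=1-1/e$. The construction in part (i) favors the least-used states, as in the magician's problem of Alaei [1]. Part (ii) is a form of the classical exponential tail bound for projections of increasing processes.

**LEMMA 6.3.** *Assume (C2). Let $\xi_t\ge0$ be adapted, with $\sum_t\xi_t\le1$, and let $y_t=\mathbb E[\xi_t\mid\mathcal G_t]$.*

(i) *There is an adapted process $u_t$ with $0\le u_t\le y_t$, $\sum_tu_t\le1$ and $\mathbb E[u_t\mid\mathcal G_t]=c\,y_t$.*

(ii) *For $\beta\ge1$, we have $\mathbb P\{y_0+\dots+y_t>\beta\mid\mathcal G_t\}\le e^{1-\beta}$.*

**THEOREM 6.2.** *In lagged acquisition with shared supply, under (C2), we have $V^{\rm sep}\ge(1-1/e)V^*$. Consequently, the expected average profit of the algorithm is at least $(1-1/e)V^*-\epsilon_N$.*

PROOF. For any policy, arrange the purchases of asset $i$ in order of period and channel. For $\ell=1,\dots,B_i$, call the part between cumulative amounts $\ell-1$ and $\ell$ *layer* $(i,\ell)$. Let $\xi_{tj\ell}$ be the amount of layer $(i(j),\ell)$ bought through channel $j$ at time $t$. Since prices are nonnegative and demands are integers,

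$$F\le\sum_{t,j,\ell}\big(\hat r_{i(j)}1_{\{\ell\le\widehat D_{i(j)}\}}-p_{tj}\big)\xi_{tj\ell}.\tag{10}$$

Let $w_{tj\ell}$ be the conditional expectation, given $\mathcal F_t$, of the coefficient in (10). By (C2), it is a function of $W_t$. Now take an optimal policy and put $y_{tj\ell}=\mathbb E[\xi_{tj\ell}\mid\mathcal G_t]$. Then

$$V^*\le\mathbb E\sum_{t,j,\ell}w_{tj\ell}\,y_{tj\ell}.\tag{11}$$

Let $Y_{tj}=\sum_\ell y_{tj\ell}$. The polytope $X_t$ is convex, down-closed and determined by $\mathcal G_t$, so $Y_t\in X_t$.

For each asset $i$, consider the single-asset problem in which each of its channels $j$ offers at most $Y_{tj}$ units. These limits are functions of $(P_{t-1},W_t)$. By (C2), the optimal postdecision value functions of this problem have the form $f_{ti}(P_t,R_i)$. We use their sum as the certificate.

Any decisions for the $d$ single-asset problems are jointly feasible, since they lie below $Y_t$. Their Bellman equations therefore give $b_t\ge0$. It follows that $\Gamma(f)$ is at least the sum of their optimal values.

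It remains to exhibit good policies for these problems. For each layer $(i,\ell)$, apply Lemma 6.3(i) to $\xi_t=\sum_{j:i(j)=i}\xi_{tj\ell}$. Divide the resulting $u_t$ among the channels in proportion to $y_{tj\ell}$. We obtain purchases with

$$0\le u_{tj\ell}\le y_{tj\ell},\qquad\mathbb E[u_{tj\ell}\mid\mathcal G_t]=c\,y_{tj\ell}.$$

The total $U_{i\ell}$ bought for each layer is at most one. Hence $\min(\widehat D_i,\sum_\ell U_{i\ell})\ge\sum_{\ell\le\widehat D_i}U_{i\ell}$. The combined expected profit is thus at least

$$\mathbb E\sum_{t,j,\ell}w_{tj\ell}u_{tj\ell}=c\,\mathbb E\sum_{t,j,\ell}w_{tj\ell}y_{tj\ell}\ge cV^*,$$

by (11). The second claim follows from Lemma 4.1 and Theorem 6.1. □

When supply arrives in lots, the decisions can be made integer. We use the following contention resolution result (Kashaev and Santiago [8, Theorem 2.1 and Proposition 2.1]). Suppose that finitely many requests occur independently, with probabilities that sum to at most an integer $M\ge1$. Then a randomized rule, depending only on these probabilities and the realized requests, grants at most $M$ of them. It grants each realized request with conditional probability at least $\gamma_M=1-e^{-M}M^M/M!$. The sequence $\gamma_M$ increases to one.

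**COROLLARY 6.2.** *In Theorem 6.2, suppose that the channels are partitioned into lots, each with at most one channel per asset. Suppose that $X_t$ only limits the total bought from each lot, by an integer that is zero or at least $M\ge1$. Then the decisions can be rounded online to integers, without knowledge of the distribution, with expected average profit at least $\gamma_M((1-1/e)V^*-\epsilon_N)$.*

PROOF. Run the fractional algorithm in the background. In each iteration, mark an independent uniform point in every layer. When the fractional policy buys a marked point, the layer requests one unit through the same channel.

Given the exogenous paths, the requests at any one lot and period are independent. Their probabilities sum to at most the size of the lot. Apply the rule above, with additional random rejections so that every request is granted with conditional probability exactly $\gamma_M$.

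Layer $(i(j),\ell)$ then receives a unit through channel $j$ at time $t$ with probability $\gamma_M\xi_{tj\ell}$, and it receives at most one unit in total. The conditional expected profit is therefore at least $\gamma_M$ times the right side of (10), hence at least $\gamma_MF^n$. □

### 6.3. Allocation with bundles.

With bundles, a shortage of one asset blocks sales of others. The certificate charges every blocked sale to each asset that blocks it.

**THEOREM 6.3.** *In allocation with bundles, under (C2), we have $V^{\rm sep}\ge V^*/(2\ln(2e\Delta))$. Consequently, the expected average profit of the algorithm is at least $V^*/(2\ln(2e\Delta))-\epsilon_N$.*

PROOF. Let $x^*$ be optimal, and put $\beta=\ln(2e\Delta)$. Define the $\mathcal G_t$-measurable quantities

$$\tilde x_t=\beta^{-1}\mathbb E[x_t^*\mid\mathcal G_t]\in X_t,\qquad h_{ti}=(A_t\tilde x_t)_i,\qquad\pi_{ti}=\sum_{j:\,A_{tij}>0}r_{tj}\tilde x_{tj}.$$

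Then $\mathbb E\sum_tr_t\cdot\tilde x_t=V^*/\beta$ and $\sum_i\pi_{ti}\le\Delta\,r_t\cdot\tilde x_t$.

Associate an auxiliary process with asset $i$. In period $t$, its level moves from $\rho$ to $(\rho-h_{ti})^+$. If $\rho<h_{ti}$, the asset is *short* and pays the penalty $\pi_{ti}$. Let $-f_{ti}(P_t,\rho)$ be the expected total penalty after period $t$, starting from level $\rho$. This is well defined by (C2), and $f_{ti}$ is nondecreasing in $\rho$.

From any $R\in\mathcal R$, run activity $j$ at level $\tilde x_{tj}$ if none of its assets is short, and at level zero otherwise. This decision is feasible and leaves at least $(R_i-h_{ti})^+$ of every asset. Therefore

$$(H_tf_t)(R)\ge r_t\cdot\tilde x_t+\sum_i\Big[-\pi_{ti}1_{\{R_i<h_{ti}\}}+f_{ti}\big(P_t,(R_i-h_{ti})^+\big)\Big].$$

For $t\ge1$, the sum has conditional expectation $f_{t-1}(P_{t-1},R)$ given $\mathcal F_{t-1}$. Thus $b_{t-1}\ge\mathbb E[r_t\cdot\tilde x_t\mid\mathcal F_{t-1}]$. Together with the inequality for $t=0$, this shows that $\Gamma(f)$ is at least $V^*/\beta$ minus the expected penalties of the auxiliary processes started from $B_i$.

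Such a process can be short at time $t$ only if $h_{0i}+\dots+h_{ti}>B_i$. Apply Lemma 6.3(ii) to $\xi_t=(A_tx_t^*)_i/B_i$. It bounds the probability of this event, given $\mathcal G_t$, by $e^{1-\beta}=1/(2\Delta)$. The expected penalties therefore total at most $V^*/(2\beta)$, and $\Gamma(f)\ge V^*/(2\beta)$. Lemma 4.1 and Theorem 6.1 give the second claim. □

## 7. Limits of separable approximations.

We now show that no other way of choosing separable approximations can improve much on Theorem 6.3. A *separable policy* chooses, in each period, the lexicographically smallest feasible $x$ that maximizes

$$r_t\cdot x+\sum_i\overline V_{ti}\big(P_t,R_{t-1,i}-(A_tx)_i\big).$$

The functions $\overline V_{ti}$ are continuous and otherwise arbitrary. They may be chosen with full knowledge of the distribution. Some restriction on ties is needed, since an unrestricted rule could use the whole history.

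**THEOREM 7.1.** *For every integer $m\ge2$, there is an allocation problem with bundles that satisfies (C2), has $d=(4m)^m$ assets, and has $V^*=m$, while every separable policy has expected profit at most $4$. The ratio is thus at most $4\ln(2\ln d)/\ln d$.*

The construction is a tournament, in the spirit of the lower bound for online load balancing of Azar et al. [2]. Here the optimal policy has no knowledge of the future. Its advantage comes from information that the Markov state has forgotten.

PROOF. *The instance.* Take a complete binary tree with $2^m$ leaves. The periods are its internal nodes in postorder: first the left subtree, then the right subtree, then the node itself. A node $v$ of height $h(v)$ has $2^{h(v)}$ leaves below it. Let $\mathrm{Left}(v)$ be the set of proper ancestors whose left subtree contains $v$, and define $\mathrm{Right}(v)$ similarly.

Each internal node $u$ has a key $\kappa_u\in\{1,\dots,2m\}$. The keys at height one equal $1$. The others are independent and uniform. At node $v$ we observe

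$$W_v=P_v=(\kappa_u)_{u\in\mathrm{Left}(v)}.$$

Each random key is displayed during one block of consecutive periods. The next observation therefore consists of keys displayed now and keys never displayed before, so (C2) holds.

There is one unit of each asset $(g,k)$, where $g$ is a leaf and $k$ assigns a value $k_u\in\{1,\dots,2m\}$ to each of its $m$ ancestors. This gives $2^m(2m)^m=d$ assets. We say that a value $a$ *agrees with $(g,k)$ at $u$* in either of two cases:

- $g$ is in the left subtree of $u$ and $a=k_u$;
- $g$ is in the right subtree of $u$ and $a\ne k_u$.

An activity $\sigma$ at node $v$ assigns a value $\sigma_u\in\{1,\dots,2m\}$ to $v$ and to each of its ancestors. It is available if $\sigma_u=\kappa_u$ for all $u\in\mathrm{Left}(v)$. The levels of the available activities must sum to at most one, and each earns $2^{h(v)-m}$ per unit. Activity $\sigma$ uses one unit of $(g,k)$ exactly when all of the following hold:

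- $g$ is below $v$;
- $\sigma_u$ agrees with $(g,k)$ at every proper ancestor $u$ of $v$;
- $\sigma_v$ does not agree with $(g,k)$ at $v$.

*The optimal value.* Each height offers a total reward of one, so $V^*\le m$. At node $v$, the keys of $v$ and its ancestors are constant or have been displayed by then. We can therefore run the activity $\sigma=\kappa$ at level one. Asset $(g,k)$ is then used only at the highest ancestor of $g$ whose key does not agree with it, if there is one. This policy is feasible, and $V^*=m$.

*Separable policies.* Call an available activity at $v$ *lucky* if $\sigma_u=\kappa_u$ for some $u\in\mathrm{Right}(v)$. Call it *ordinary* otherwise.

Consider the $2^m$ assets $(g,k)$ in which $k$ lists the true keys. An ordinary activity at $v$ agrees, at every proper ancestor of $v$, with all such assets below $v$. At $v$, it fails to agree with those in the right subtree if $\sigma_v=\kappa_v$, and with those in the left subtree otherwise. It thus uses $2^{h(v)-1}$ of these assets while earning $2^{h(v)-m}$. Their total stock is $2^m$, so ordinary activities earn at most $2$ on every sample path.

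The decision of a separable policy at $v$ depends only on $W_v$ and the levels of the assets below $v$. All other terms in its objective are constant. These assets are untouched before the periods in the subtree of $v$ begin. By induction, the decision at $v$ is a function of the observations made in that subtree.

Those observations contain no key of a node in $\mathrm{Right}(v)$. Each such key is therefore uniform and independent of the decision at $v$. By a union bound over at most $m$ ancestors, lucky activities account for at most $m/(2m)=1/2$ of the expected reward at $v$.

It follows that $\mathbb EF\le2+\tfrac12\mathbb EF$, so $\mathbb EF\le4$. Finally, $\ln d=m\ln(4m)\ge2m$, which gives $m\ge\ln d/\ln(2\ln d)$. □

Since we can always take $\Delta\le d$, Theorems 6.3 and 7.1 place the worst-case ratio of the best separable policy between $\Omega(1/\log d)$ and $O(\log\log d/\log d)$. Pure exploitation attains the lower figure in the limit.

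## 8. Conclusions.

For concave problems with bounded dual prices, pure exploitation with separable approximations earns, in the limit, at least what any separable potential can certify. This holds even when the true value function is far from separable. Under a Markov condition, it gives a constant fraction of the optimal profit in lagged acquisition with shared supply. With bundles, it gives a fraction that no separable policy can improve in the worst case by more than a factor of order $\log\log d$.

The guarantee concerns average profit. We do not prove that the approximations converge, or that the updates of [14, 18] satisfy (6). We also do not know whether $1-1/e$ is sharp for our algorithm, or whether the factor $\log\log d$ can be removed. For networks in which assets circulate, Theorem 6.1 applies whenever (C1) holds, but we have not established a ratio between $V^{\rm sep}$ and $V^*$.

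## Appendix. Proofs.

**Proof of Proposition 2.1.** (i) Take $f_t=V_t^*$. Then $b_t=0$ and $\Gamma(f)=V^*$.

(ii) Let $R_t^*$ be optimal, with contributions $C_t^*$, and fix $\epsilon>0$. For $t<T$, put $f_t(P_t,R)=-\Lambda_t\|R-R_t^*\|_1$, choosing the constants $\Lambda_t$ backward as follows.

The function $H_{t+1}f_{t+1}$ is finite, concave and upper semicontinuous on a box, hence continuous [19, Theorem 10.2]. Its value at $R_t^*$ is at least $C_{t+1}^*$. There are finitely many histories, so for large $\Lambda_t$,

$$(H_{t+1}f_{t+1})(R)\ge C_{t+1}^*-\epsilon+f_t(P_t,R)\quad\text{for all }R.$$

Also $(H_0f_0)(R_{-1})\ge C_0^*$. Hence $\Gamma(f)\ge V^*-T\epsilon$.

(iii) Given a graph on $d$ vertices, let $T=1$, $B_i=1$, and let $P_0$ be constant. A fair coin $W_0$ forces $R_0$ to be the vector of zeros or the vector of ones, with zero contribution. The final contribution is $-\sum_{\{i,j\}}|R_{0i}-R_{0j}|$, summed over the edges.

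Let $\mu$ be the size of a maximum cut. Evaluate the expression defining $b_0$ at the indicator vector of such a cut and at its complement, and average. The terms in $f$ cancel in (3), leaving $\Gamma(f)\le-\mu$. The certificate $f=0$ attains $-\mu$, because a convex function on a box is maximized at a vertex. Thus $V^{\rm sep}=-\mu$. □

**Proof of Lemma 4.1.** Let $f$ be as in (C1), and put $h=H_tf$. We show that $h$ is nondecreasing and $L$-Lipschitz in each coordinate.

For acquisition, this is immediate at $t=T$. For $t<T$, it follows from

$$h(R)=\max_{x\in X_t}\Big\{-p_t\cdot x+\sum_if_i\Big(\min\Big(B_i,\,R_i+\sum_{j:\,i(j)=i}x_j\Big)\Big)\Big\}.$$

For allocation, additional stock can be kept. A reduction in asset $i$ can be absorbed first by its leftover stock and then by reducing the activities that use it. Each costs at most $L$ per unit, and releasing other assets does no harm.

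Now consider the function

$$R\mapsto\max_{\rho\in\mathcal R}\Big\{h(\rho)-L\sum_i(\rho_i-R_i)^+\Big\}.$$

It is finite and concave on $\mathbb R^d$ and equals $h$ on $\mathcal R$. Its supergradients exist everywhere and lie in $[0,L]^d$. □

**Proof of Lemma 6.1.** The function $\varphi=\varphi_{ti}(P,\cdot)$ is convex, nonincreasing and $B_i$-Lipschitz. Its linear interpolant on the grid therefore lies between $\varphi$ and $\varphi+LB_i/N$.

Write the slope of the interpolant on $(\theta_{t,k-1},\theta_{tk})$ as $-B_is_k$, so that $1\ge s_1\ge\dots\ge s_N\ge0$. Put $s_0=1$, $s_{N+1}=0$ and $q_k^*=s_k-s_{k+1}$. Then $q^*$ is a probability vector, and $B_i\sum_kq_k^*(\theta_{tk}-\lambda)^+$ has the same slopes on $I_t$ as the interpolant. The two differ by a constant. □

**Proof of Lemma 6.2.** This is the standard argument for exponential weights [4, Theorem 2.2]. Fix $(t,P,i)$, and consider the $N_P$ iterations $n\le N'$ with $P_t^n=P$. The entries of $g^n=(\hat v_{t+1,i}^n-\bar v_{ti}^n)z_{ti}^n$ lie in an interval of length at most $L$. By Hoeffding's lemma,

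$$\ln\sum_kq_k^{n-1}e^{\eta g_k^n}\le\eta\,q^{n-1}\cdot g^n+\eta^2L^2/8.$$

By Step 3, the left sides sum to

$$\ln\Big(\frac1{N+1}\sum_ke^{\eta\sum_ng_k^n}\Big)\ge\eta\sum_nq^*\cdot g^n-\ln(N+1).$$

Thus $\sum_n(q^*-q^{n-1})\cdot g^n\le\ln(N+1)/\eta+\eta L^2N_P/8$. Summing over $P$ gives at most

$$S\ln(N+1)/\eta+\eta L^2N/8=L\sqrt{SN\ln(N+1)/2}.$$

Multiply by $B_i$ and sum over $i$ and $t$. □

**Proof of Lemma 6.3.** Let $a_t=\mathbb E[\xi_0+\dots+\xi_t\mid P_t]$, with $a_{-1}=0$. On an atom of $\mathcal G_t$, write $a=a_{t-1}$ and $y=y_t$, and let $\mathbb E'$ denote conditional expectation. By (5),

$$a+y=\mathbb E'[\xi_0+\dots+\xi_t]\le1.$$

Since $P_t$ is $\mathcal G_t$-measurable, $a_t=\mathbb E[a_{t-1}+y_t\mid P_t]$. We use two inequalities:

$$ae^y\le a+y,\qquad a+y-s\le(a+y)e^{-s}\quad(s\ge0).\tag{A.1}$$

The first follows from $a(e^y-1)\le(1-y)(e^y-1)\le y$. The second follows from $a+y-s\le(a+y)(1-s)$.

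(i) We construct $U_t=u_0+\dots+u_t$ inductively, starting from $U_{-1}=0$, so that

$$\mathbb E[U_t\mid P_t]=ca_t,\qquad\mathbb E[(U_t-s)^+\mid P_t]\le a_t(e^{-s}-e^{-1})\quad(0\le s\le1).\tag{A.2}$$

Taking $s=1$ shows that $U_t\le1$.

Let $U=U_{t-1}$. By (5), the induction hypothesis holds under $\mathbb E'$. The expression $\mathbb E'\min(y,(\tau-U)^+)$ is continuous in $\tau$, equals $0$ at $\tau=0$, and equals $y$ at $\tau=2$. Choose $\tau$ at which it equals $cy$, and set

$$u_t=\min(y,(\tau-U)^+).$$

Then $\mathbb E'U_t=c(a+y)$. We claim that $\mathbb E'(U_t-s)^+\le(a+y)(e^{-s}-e^{-1})$ for $0\le s\le1$.

*Case 1: $s\ge\tau$.* Here $(U_t-s)^+=(U-s)^+$, and the claim follows from the induction hypothesis.

*Case 2: $s<\tau$.* Here $(s-U_t)^+=(s-y-U)^+$, so

$$\mathbb E'(U_t-s)^+=c(a+y)-s+\mathbb E'(s-y-U)^+.$$

If $s\le y$, the last term vanishes, and the second inequality in (A.1) proves the claim. If $s>y$, then

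$$\mathbb E'(s-y-U)^+=s-y-ca+\mathbb E'(U-(s-y))^+\le s-y-ca+a(e^{y-s}-e^{-1}).$$

Hence $\mathbb E'(U_t-s)^+\le ae^{y-s}-(a+y)/e$, and the first inequality in (A.1) proves the claim.

Conditioning on $P_t$ now gives (A.2).

(ii) Let $Z_t=y_0+\dots+y_t$. Assume inductively that $\mathbb E[(Z_{t-1}-s)^+\mid P_{t-1}]\le a_{t-1}e^{-s}$ for all $s\ge0$. By (5), $\mathbb E'(Z_t-s)^+$ is at most $a+y-s$ when $s\le y$, and at most $ae^{y-s}$ when $s>y$. By (A.1), both bounds are at most $(a+y)e^{-s}$. Conditioning on $P_t$ completes the induction. Finally,

$$\mathbb P\{Z_t>\beta\mid\mathcal G_t\}\le\mathbb E'(Z_t-(\beta-1))^+\le e^{1-\beta}.\qquad\square$$
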